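# Binary latents via merging values: a short proof of the Lee–Spekkens reduction theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Spekkens showed that every functional causal structure with finite-valued latent variables is observationally equivalent to one whose latent variables are all binary. We prove this by repeating one substitution: two values of a latent variable are merged, and a new latent bit decides between them. Verifying the substitution takes one sum and one quotient. The argument applies to any number of observed variables, with any arrows among them. We also show that no fixed number of latent bits suffices, even for two binary observed variables, so that there are infinitely many observational equivalence classes.

## 1 Introduction

A causal hypothesis can be tested without interventions to the extent that it restricts the distribution of the observed variables [1]. If the hypothesis specifies the functions by which causes determine their effects, these restrictions can be informative even for a single pair of bits. It is then natural to classify hypotheses by the sets of distributions that they allow.

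Lee and Spekkens [2] undertook this classification for two binary observed variables. Their scheme rests on a reduction theorem [2, Theorem 4.2.1], according to which finite-valued latent variables can always be traded for latent bits. Their proof encodes a latent variable in a pair of auxiliary variables. It takes from their catalogue structures that fill a triangle and a tetrahedron, and builds larger simplices with a switch variable. A shorter proof can be extracted from the classical *stick-breaking* parametrization of a simplex [3–6], in which one expresses all the probabilities as products of coin biases and solves for the biases.

Here we give a proof that looks at only two probabilities at a time and leaves the others untouched. It needs no catalogue, convex geometry, product formula or system of equations. Merging two outcomes is an old idea, used by Huffman [7] and Faddeev [8], and we claim no new encoding. What is simplified is the proof. Sec. 5.2 makes the comparison with earlier work precise.

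Finally, we ask how many bits the reduction may require. Lee and Spekkens suggested that their catalogue, built from structures with at most four latent bits, might contain every class. We show that no finite catalogue can.

## 2 Setting up the problem

A *functional causal structure* consists of a finite directed acyclic graph of observed and latent variables, together with a function for each observed variable that determines it from its parents. Latent variables have no parents and are mutually independent. Each has finitely many values, and at least two, since constants can be absorbed into the functions. A structure has *binary latents* if every latent variable has exactly two values.

As in Ref. [2], the distribution of each latent variable is required to be *positive*, meaning that every value has nonzero probability. Varying these distributions while holding the functions fixed produces a set of joint distributions over the observed variables. Two structures are *observationally equivalent* if they produce the same set. A reduction must therefore choose its functions once and for all, and must neither lose nor add any observed distribution.

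We use the notation of Ref. [2]. The expression $\mathbb P(\tau)=\sum_k t_k[k]$ says that $\tau=k$ with probability $t_k$, and $\bar q$ stands for $1-q$. For observed bits $A$ and $B$, we write $p_{ab}=\mathbb P(A=a,B=b)$. Addition modulo 2 is denoted by $\oplus$.

## 3 Reducing to binary latents

### 3.1 Sufficiency of latent bits

**Theorem 3.1.1** (Lee and Spekkens). *Every functional causal structure with finite-valued latent variables is observationally equivalent to one with binary latents.*

The idea can be seen in the case of a latent trit $\tau\in\{0,1,2\}$. Take independent two-valued variables $\sigma\in\{0,2\}$ and $\beta\in\{0,1\}$, and consider their maximum.

| $\sigma$ | $\beta$ | $\max(\sigma,\beta)$ |
|:-:|:-:|:-:|
| 0 | 0 | 0 |
| 0 | 1 | 1 |
| 2 | 0 or 1 | 2 |

The variable $\sigma$ plays the part of $\tau$ with the values 0 and 1 merged, and $\beta$ separates them again. Any further values of $\tau$ can be treated just as the value 2 is.

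*Proof.* Suppose that a latent variable $\tau$ has $m\ge3$ values, labelled $0,1,\dots,m-1$. Replace it by two new latent variables, $\sigma\in\{0,2,\dots,m-1\}$ and $\beta\in\{0,1\}$, and substitute $\max(\sigma,\beta)$ for $\tau$ in every function. If

$$\mathbb P(\sigma)=s[0]+\sum_{k\ge2}t_k[k],\qquad \mathbb P(\beta)=q[0]+\bar q[1],$$

then

$$\mathbb P\big(\max(\sigma,\beta)\big)=sq[0]+s\bar q[1]+\sum_{k\ge2}t_k[k].\tag{3.1.1}$$

This distribution is positive whenever those of $\sigma$ and $\beta$ are. Conversely, every positive distribution $\sum_k t_k[k]$ of $\tau$ arises in this way, from

$$s=t_0+t_1,\qquad q=t_0/s\in(0,1).$$

Like $\tau$, the variable $\max(\sigma,\beta)$ is independent of the remaining latent variables, so the new structure is observationally equivalent to the old one. We have traded an $m$-valued latent variable for an $(m-1)$-valued one and a bit. Repeat until every latent variable is binary. ∎

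The proof replaces an $m$-valued variable by $m-1$ bits, each with the same children as the original variable. In particular, local noise remains local, and arrows between observed variables need not be removed beforehand. If one prefers to allow zero probabilities, the same proof applies with $q\in[0,1]$, taking any $q$ when $s=0$.

### 3.2 Recovering the inductive scheme

The remaining step in the scheme of Lee and Spekkens is that every structure with $n+1$ latent bits is obtained by composing two structures with $n$ latent bits [2, Theorem 4.3.1]. We include the argument for completeness.

In that step, a structure with $n$ latent bits is a map $F:\{0,1\}^n\to\{0,1\}^2$ giving $(A,B)$ in terms of the bits. The composite of $F_0$ and $F_1$ is

$$F(\lambda,\delta)=(\delta\oplus1)F_0(\lambda)\oplus\delta F_1(\lambda),$$

where $\delta$ is the additional bit. Any map $F$ on $n+1$ bits has this form, with $F_0(\lambda)=F(\lambda,0)$ and $F_1(\lambda)=F(\lambda,1)$. This is Boole's expansion of a function in one of its arguments.

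## 4 Counting the latent bits

One might hope that, for two binary observed variables, the inductive scheme eventually stops producing new classes. To see that it does not, let $M_n$ be the structure with $n\ge1$ latent bits given by

$$A=\min(\lambda_1,\dots,\lambda_n),\qquad B=\max(\lambda_1,\dots,\lambda_n).$$

The structures $M_1$ and $M_2$ represent the classes $(1,1)_{\rm Id}$ and $(2,2)_{\rm Id}$ of Ref. [2].

**Theorem 4.1.** *A structure with binary latents that is observationally equivalent to $M_n$ has at least $n$ latent bits.*

*Proof.* In $M_n$, the outcome $00$ occurs exactly when all the bits are 0, and $11$ exactly when all are 1. Writing $q_i=\mathbb P(\lambda_i=0)$, every distribution produced by $M_n$ therefore satisfies

$$0<p_{00}\,p_{11}=\prod_{i=1}^n q_i\bar q_i\le4^{-n}.\tag{4.1}$$

Take an equivalent structure with $k$ latent bits, and make all of them uniform. The resulting $p_{00}$ and $p_{11}$ are integer multiples of $2^{-k}$, and by Eq. (4.1) neither is zero. Hence $4^{-k}\le p_{00}\,p_{11}\le4^{-n}$, so $k\ge n$. ∎

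It follows that the structures $M_n$ are pairwise inequivalent, and that a new class appears at every level of the inductive scheme. In particular, the class of $M_5$ has no representative with four or fewer latent bits. This answers the completeness question of Ref. [2, Sec. 4.4] in the negative.

## 5 Discussion

### 5.1 Future directions

If the latent variables have $m_1,\dots,m_r$ values, our reduction uses $\sum_i(m_i-1)$ bits. It ignores the form of the functions, so a particular structure may admit a much smaller representative. It would be useful to have an efficient method for finding the least number of bits in a given class. Theorem 4.1 also suggests looking for a classification in terms of infinite families of structures.

### 5.2 Related work

The shortest earlier route to Theorem 3.1.1 that we know is stick-breaking. This construction is standard in statistics [3], and it is used to reduce categorical variables to coin flips in Bayesian networks [4] and probabilistic programs [5]. One tosses $m-1$ coins with biases $x_1,\dots,x_{m-1}$ and reports the position of the first head, or $m$ if there is none. The resulting probabilities are

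$$t_j=x_j\prod_{i<j}(1-x_i)\quad(j<m),\qquad t_m=\prod_{i<m}(1-x_i).$$

To reach a given distribution, one sets $x_j=t_j/(1-\sum_{i<j}t_i)$, checks that these numbers are admissible biases, and verifies both kinds of equation by telescoping the products. Fritz gives this argument in Ref. [6, Lemma 3.2 and Proposition 3.3].

Stick-breaking also has a recursive form [5, Algorithm 1], which is essentially the switch-variable step of Ref. [2, Appendix C]. There the new bit chooses between one value and all the others, so that every remaining probability is rescaled at each step. In our proof the new bit chooses between just two values, and the remaining probabilities are copied unchanged.

The splitting in Eq. (3.1.1) is the one that appears in Faddeev's recursion for entropy [8]. It also occurs in the proof of Fritz's Lemma 3.2, as a means of deriving the product formula. Moreover, iterating our substitution with the values taken in increasing order gives

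$$\tau=\max\big(\beta_1,2\beta_2,\dots,(m-1)\beta_{m-1}\big),$$

which is stick-breaking with the values listed in reverse. Our simplification consists in observing that a single split is already an observational equivalence between causal structures. Since equivalences compose, the distribution of the full encoding never has to be computed or inverted. The saving is substantial relative to Ref. [2], and more modest relative to stick-breaking, which is itself short.

A different reduction of latent variables is due to Rosset, Gisin and Wolfe [9], who bound the latent cardinalities needed to reproduce any one distribution compatible with a given network. Their bound is consistent with Theorem 4.1, because observational equivalence asks a single choice of functions to produce exactly a prescribed set of distributions.

## References

[1] J. Pearl, *Causality: Models, Reasoning, and Inference*, 2nd ed., Cambridge University Press (2009).

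[2] C. M. Lee and R. W. Spekkens, "Causal inference via algebraic geometry: feasibility tests for functional causal structures with two binary observed variables," *Journal of Causal Inference* 5(2) (2017); arXiv:1506.03880.

[3] R. J. Connor and J. E. Mosimann, "Concepts of independence for proportions with a generalization of the Dirichlet distribution," *Journal of the American Statistical Association* 64, 194–206 (1969).

[4] T. Sang, P. Beame and H. Kautz, "Performing Bayesian inference by weighted model counting," *Proceedings of AAAI* (2005).

[5] W. X. Cao, P. Garg, R. Tjoa, S. Holtzen, T. Millstein and G. Van den Broeck, "Scaling integer arithmetic in probabilistic programs," arXiv:2307.13837 (2023).

[6] T. Fritz, "A presentation of the category of stochastic matrices," arXiv:0902.2554 (2009).

[7] D. A. Huffman, "A method for the construction of minimum-redundancy codes," *Proceedings of the IRE* 40, 1098–1101 (1952).

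[8] D. K. Faddeev, "On the concept of entropy of a finite probabilistic scheme" (in Russian), *Uspekhi Matematicheskikh Nauk* 11(1), 227–231 (1956).

[9] D. Rosset, N. Gisin and E. Wolfe, "Universal bound on the cardinality of local hidden variables in networks," arXiv:1709.00707 (2017).
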